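# Limits of Inference from Quantized Data under Normal Variance-Mean Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal variance-mean mixtures (NVMMs) allow skewed and heavy-tailed signals to be fitted from quantized observations. Gao et al. (2026) estimate location, skewness and scatter by an expectation conditional maximization (ECM) algorithm, and state a global linear rate for arbitrary quantizers and known mixing laws. In this work, we determine how much can be guaranteed at this level of generality. With at least four levels, the answer is governed by a window that runs from the midpoint of the two lowest thresholds to the midpoint of the two highest. For locations in the window, every nondegenerate mixing law with a finite E-step gives identifiability and local linear convergence, in every dimension. In dimension one, the window is exact. For every parameter with location outside it and every integer $r\ge2$, we construct a mixing density and a finite data set on which the ECM error after $k$ steps has exact order $k^{-1/(2r-2)}$ from an open set of initial points. The local minimax risk from $n$ samples is then at least of order $n^{-1/(2r)}$. Arbitrarily slow rates also occur in every dimension, for locations beyond the thresholds with outward skewness. Finally, with the location unrestricted, the worst-case cost of identifiability is exactly three bits. If the reciprocal of the mixing variable also has an exponential moment, almost every eight-level quantizer identifies the model. For a dense set of such laws, every seven-level quantizer fails in dimension one.

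## 1. Introduction

A quantizer reports only the interval in which each coordinate of a signal falls. Let $x\in\mathbb R^d$ be the signal and let $\tau_1<\dots<\tau_m$ be thresholds, with $\tau_0=-\infty$ and $\tau_{m+1}=\infty$. The observation is

$$y=\mathcal Q(x),\qquad [\mathcal Q(x)]_i=l\quad\text{if }x_i\in[\tau_{l-1},\tau_l). \tag{1}$$

This quantizer has $e=m+1$ levels and uses $\log_2e$ bits per coordinate.

Gao et al. (2026) model $x$ by an NVMM and derive closed-form ECM updates for its three parameter blocks. Their Theorem 4 asserts linear convergence from any initial point, with no condition on the thresholds or the mixing law. They leave the statistical properties open. Counting parameters shows that a univariate model needs at least four levels, and one might expect enough additional levels to remove every obstruction.

In this paper, we show that no number of levels does so for all mixing laws. What matters is the position of the location parameter relative to the window

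$$W=\Big[\frac{\tau_1+\tau_2}{2},\ \frac{\tau_{m-1}+\tau_m}{2}\Big]. \tag{2}$$

Suppose that $e\ge4$, the mixing law is not a point mass, and the E-step is finite. Inside $W$, the Fisher information is always nonsingular and ECM is locally linear (Theorem 2). At every univariate parameter outside $W$, suitable mixing laws produce singularities of every order (Theorem 3). At the endpoints of $W$, the best univariate guarantee valid for all mixing laws therefore drops from linear convergence and root-$n$ accuracy to no polynomial rate at all. In particular, the convergence theorem of Gao et al. (2026) does not hold as stated. Theorem 5 gives slow rates in every dimension when the location lies beyond the thresholds and the skewness points outward.

We then let the quantizer depend on the mixing law and ask for identifiability on the whole parameter space. Under an exponential moment condition on the reciprocal of the mixing variable, eight generic levels always suffice. In dimension one, eight cannot be replaced by seven, although there are only three unknowns (Theorem 6).

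All results concern joint estimation of location, skewness and scatter. The mixing laws in the lower bounds are constructed for the purpose, and we claim no lower bound for the generalized hyperbolic subfamily.

## 2. Problem Formulation

The latent signal is

$$x=\mu+z\xi+(z\Sigma)^{1/2}\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d), \tag{3}$$

where $z>0$ is independent of $\epsilon$ and has a known law $G$. The parameter $\theta=(\mu,\xi,\Sigma)$ ranges over the set $\Theta$ on which $\Sigma\succ0$.

We call $G$ **admissible** if it is not a point mass and $\mathsf E[z+z^{-1}]<\infty$. A point mass confounds $\mu$ and $\xi$ even without quantization, and the moment condition says exactly that the E-step is finite for every cell. We call an admissible law **regular** if $\mathsf E\exp(c/z)<\infty$ for some $c>0$. The mixing laws of the hyperbolic and normal inverse Gaussian distributions are regular, as is that of the skew-$t$ distribution with more than two degrees of freedom. So is every density with compact support in $(0,\infty)$.

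Let $p_\theta(y)>0$ be the cell probabilities and let $\pi_y$ be the empirical frequencies. The normalized log-likelihood and the Fisher information are

$$L_\pi(\theta)=\sum_y\pi_y\log p_\theta(y),\qquad J(\theta)=\sum_y\frac{\nabla p_\theta(y)\nabla p_\theta(y)^\top}{p_\theta(y)}.$$

The model is identifiable on a set if $\theta\mapsto p_\theta$ is injective there. The matrix $J(\theta)$ is nonsingular exactly when this map has an injective differential at $\theta$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $d=1$ we write $\Sigma=\sigma^2$, $b=\xi/\sigma$ and $u_j=(\tau_j-\mu)/\sigma$. Then

$$F_\theta(\tau_j):=\mathsf P_\theta(x<\tau_j)=F(u_j,b),\qquad F(u,b)=\mathsf E\,\Phi\big(uz^{-1/2}-bz^{1/2}\big). \tag{4}$$

Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3. Related Work

### 3.1. Identifiability from Quantized Data

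Zhang et al. (2018) show that identifiability fails when the parameters outnumber the free cell probabilities. For $d=1$, this requires $e\ge4$. Theorem 2 attains that bound inside the window, and Theorem 6 raises it to $e\ge8$ in the worst case over $G$ without the window. Kalavasis et al. (2026) characterize identifiability of a Gaussian mean from convex partitions, a setting with no mixing variable.

Sontag (2002) proves that $2q+1$ generic experiments suffice for an analytic family with $q$ parameters, and shows sharpness with a response that is linear in its inputs. The sufficiency half of Theorem 6 adapts his argument. The new part is necessity: his bound is attained by the family (3), for a dense set of mixing laws.

Comparing quantile spacings, as in our proof of Theorem 2, goes back to the skewness order of van Zwet (1964). The monotonicity we use reflects the total positivity of the NVMM kernel, which Yu (2017) applied to shape properties.

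### 3.2. Singular Information and Slow Convergence

Local linear convergence of ECM at a nondegenerate maximum is classical (Meng, 1994). Rotnitzky et al. (2000) relate the order of a singularity to the estimation rate. Hallin & Ley (2014) prove that, in the univariate skew-symmetric families they study, the rate at symmetry is never worse than $n^{-1/8}$. Dwivedi et al. (2020) obtain sublinear EM convergence and $n^{-1/4}$ error for an over-specified Gaussian mixture. Higher orders occur in finite mixtures with more redundant components (Ho & Nguyen, 2019). In Theorem 3 the model is correctly specified and has three parameters, yet every order occurs, on an exactly determined set.

## 4. The ECM Algorithm

We recall the iteration of Gao et al. (2026) and isolate the properties needed later.

### 4.1. E-step

At the current $\theta$, let $\widehat{\mathsf E}$ denote expectation under $\sum_y\pi_y\,p(x,z\mid y;\theta)$. Put $\iota=\widehat{\mathsf E}z^{-1}$ and $\zeta=\widehat{\mathsf E}z$. Up to a constant, the surrogate is

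$$S(\theta';\theta)=-\tfrac12\log\det\Sigma'-\tfrac12\widehat{\mathsf E}\big[z^{-1}\|x-\mu'-z\xi'\|^2_{\Sigma'^{-1}}\big].$$

### 4.2. CM-step

Maximizing over one block at a time gives

$$\mu^+=\frac{\widehat{\mathsf E}[x/z]-\xi}{\iota},\qquad \xi^+=\frac{\widehat{\mathsf E}x-\mu^+}{\zeta},\qquad \Sigma^+=\widehat{\mathsf E}\big[z^{-1}(x-\mu^+-z\xi^+)(x-\mu^+-z\xi^+)^\top\big].$$

We denote the iterates by $\theta^{(k)}$. The following facts are of a standard kind, and we prove them for completeness.

**Proposition 1.** *Let $G$ be admissible and $\theta^\star\in\Theta$.*

*(a) For $(\theta,\pi)$ in a neighborhood of $(\theta^\star,p_{\theta^\star})$,*

$$\|\theta^+-\theta\|\le C\|\nabla L_\pi(\theta)\|,\qquad L_\pi(\theta^+)\ge L_\pi(\theta)+c\|\nabla L_\pi(\theta)\|^2. \tag{5}$$

*(b) If $J(\theta^\star)$ is nonsingular, there are a neighborhood $\mathcal U$ of $\theta^\star$ and $\gamma<1$ with the following property. For all $\pi$ near $p_{\theta^\star}$, the function $L_\pi$ has a unique maximizer $\hat\theta$ in $\mathcal U$, and*

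$$\|\hat\theta-\theta^\star\|\le C\|\pi-p_{\theta^\star}\|,\qquad \|\theta^{(k)}-\hat\theta\|\le C\gamma^k\|\theta^{(0)}-\hat\theta\|\quad\text{for all }\theta^{(0)}\in\mathcal U.$$

For $n$ samples from $p_{\theta^\star}$, the first bound in (b) gives $\|\hat\theta-\theta^\star\|=O_P(n^{-1/2})$.

## 5. Convergence Analysis

We begin with the guarantee that holds for every admissible mixing law.

**Theorem 2.** *Let $e\ge4$, $d\ge1$, and let $G$ be admissible. On $\{\theta\in\Theta:\mu\in W^d\}$, the model is identifiable and $J$ is nonsingular. Hence Proposition 1(b) applies at every point of this set.*

Two bits therefore suffice whenever the location has a known bounded range, since three thresholds can be placed so that $W$ covers it. Our main result shows that, for $d=1$, not one point can be added to this set.

**Theorem 3.** *Let $d=1$ and $e\ge4$. Fix any $\theta^\star$ with $\mu^\star\notin W$, any integer $r\ge2$, and any $\varepsilon>0$. There are a mixing density supported in some interval $[s,(1+\varepsilon)s]$, $s>0$, and a finite data set with $\pi=p_{\theta^\star}$ for which the following hold.*

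*(a) The point $\theta^\star$ is an isolated global maximizer of $L_\pi$. From every sufficiently close initial point, $\|\theta^{(k)}-\theta^\star\|\le Ck^{-1/(2r-2)}$. From every point of an open set whose closure contains $\theta^\star$,*

$$\|\theta^{(k)}-\theta^\star\|\asymp k^{-1/(2r-2)}\qquad(k\to\infty).$$

*(b) For every neighborhood $\mathcal V$ of $\theta^\star$, with the infimum over all estimators based on $n$ independent observations,*

$$\liminf_{n\to\infty}\ n^{1/(2r)}\inf_{\hat\theta}\sup_{\theta\in\mathcal V}\mathsf E_\theta\|\hat\theta-\theta\|>0. \tag{6}$$

The proof of (a) uses only (5), so it covers every modification of ECM that retains these inequalities. Part (b) does not depend on any algorithm.

The dichotomy has a simple source. A direction of zero information exists exactly when $\mathsf E[z\mid x=\tau_j]$ is an affine function of $\tau_j$. This conditional mean increases with $|\tau_j-\mu|$. Inside the window it cannot be affine along the thresholds. Outside, the distances $|\tau_j-\mu|$ are strictly monotone in $j$, and we can arrange for each threshold to respond almost exclusively to its own part of $G$.

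**Remark 4.** Theorem 3(a) contradicts Theorem 4 of Gao et al. (2026). Their argument takes the joint rate to be the largest of three block rates, each computed with the other blocks fixed. Such rates cannot detect a flat direction in which several blocks move together.

Observing many coordinates with a common $z$ does not remove the obstruction.

**Theorem 5.** *Let $d\ge1$, $e\ge2$ and $r\ge2$. Suppose that $(\tau_j-\mu_i^\star)\xi_i^\star<0$ for all $i,j$, with any $\Sigma^\star\succ0$. There is a mixing density with compact support in $(0,\infty)$ such that:*

*(a) $\theta^\star$ and $(\mu^\star,4\xi^\star,4\Sigma^\star)$ have the same cell probabilities;*

*(b) the bound (6) holds for every neighborhood $\mathcal V$ of $\theta^\star$;*

*(c) for every such $\mathcal V$, ECM with the population frequencies $\pi=p_{\theta^\star}$ satisfies $\sup_{\theta^{(0)}\in\mathcal V}\|\theta^{(k)}-\theta^\star\|\ge ck^{-1/(r-1)}$ for all $k\ge1$.*

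## 6. Identifiability Analysis

By Theorem 5, no quantizer identifies all of $\Theta$ for all regular laws. Since $G$ is known, however, the thresholds may be chosen after it. The next result gives the exact number of levels that this requires in the worst case.

**Theorem 6.** *(a) Let $G$ be regular. For Lebesgue-almost every $\tau_1<\dots<\tau_7$ and every $d$, the model is identifiable on $\Theta$ and $J$ is nonsingular everywhere.*

*(b) For every regular $G_0$ and $\varepsilon>0$, there is a regular $G$ within total variation distance $\varepsilon$ of $G_0$ such that, for $d=1$, no quantizer (1) with $e\le7$ makes the model identifiable on $\Theta$. If $G_0$ has a density, so does $G$.*

In (b), one mixing law defeats all placements of six thresholds. By (a), almost every placement of seven succeeds for that same law, and gives local linear convergence at every parameter.

## 7. Conclusion and Discussion

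We have determined where local linear convergence and root-$n$ estimation can be guaranteed for all admissible univariate quantized NVMMs with at least four levels. They hold on the window (2), and no polynomial rate can be guaranteed at any other point. For regular laws and unrestricted location, identifiability costs exactly three bits in the worst case.

The examples in Theorem 3 have very rare cells, so their data sets are large, and we have not optimized constants. Theorem 2 concerns local convergence only. For $d\ge2$, the exact region of guaranteed nonsingularity and the exact worst-case number of levels remain undetermined here.

## Impact Statement

This work is theoretical. It may help practitioners place thresholds when fitting skewed models to quantized data.

## A. Auxiliary Results

Put $u_{ij}=(\tau_j-\mu_i)/\Sigma_{ii}^{1/2}$ and $b_i=\xi_i/\Sigma_{ii}^{1/2}$. Given $z$, a cell probability is a constant plus a signed sum of nondegenerate multivariate normal distribution functions, evaluated at arguments

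$$w_{ij}(z)=u_{ij}z^{-1/2}-b_iz^{1/2}. \tag{7}$$

Its derivatives in $\theta$ of order at most two are bounded by $C(z+z^{-1})$, locally uniformly in $\theta$. Thus $p_\theta$ is $C^2$ for admissible $G$. It is $C^\infty$ when $G$ has compact support in $(0,\infty)$.

**Lemma 7.** *For admissible $G$, we have $\partial_uF>0$. The function $\bar z(u,b)=-\partial_bF/\partial_uF$ is positive, even in $u$, and strictly increasing in $|u|$.*

*Proof.* We have $\partial_uF=\mathsf E[z^{-1/2}\phi(uz^{-1/2}-bz^{1/2})]>0$. Cancelling the factor $\exp(ub)$ gives

$$\bar z(u,b)=\frac{\int z^{1/2}\exp(-u^2/(2z)-b^2z/2)\,dG(z)}{\int z^{-1/2}\exp(-u^2/(2z)-b^2z/2)\,dG(z)}. \tag{8}$$

This is the mean of a nondegenerate law $\nu$ that depends on $u$ only through $u^2/2$. For $u\ne0$, its derivative in $u^2/2$ is $\mathsf E_\nu z\,\mathsf E_\nu z^{-1}-1$, which is positive by Jensen's inequality. ∎

Consequently, a quantile curve $U(b)$, defined by keeping $F(U(b),b)$ constant, satisfies

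$$U'(b)=\bar z(U(b),b). \tag{9}$$

This is an instance of the quantile sensitivity formula of Gouriéroux et al. (2000).

**Lemma 8.** *Fix the quantizer, an admissible $G$, and $A\subseteq\mathbb R$. If the univariate model is identifiable with nonsingular $J$ on $\{\mu\in A\}$, the same holds in dimension $d$ on $\{\mu\in A^d\}$.*

*Proof.* The law of $y_i$ determines $(\mu_i,\xi_i,\Sigma_{ii})$. The derivative of a standard bivariate normal distribution function in its correlation equals its density (Plackett, 1954). Hence $\mathsf P(x_i<\tau_1,x_l<\tau_1)$ has a positive derivative in $\Sigma_{il}$, and determines it. Likewise, a tangent vector annihilated by the differential has zero marginal components, and then zero off-diagonal components. ∎

**Lemma 9.** *Let $\mathcal B$ be a closed ball with center $v_0$ and radius $R$, and let $A$ be an invertible matrix. If $\Psi$ is continuous and $\|A^{-1}\Psi(v)-(v-v_0)\|\le R$ on $\mathcal B$, then $\Psi$ has a zero in $\mathcal B$.*

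*Proof.* Apply Brouwer's fixed point theorem to $v\mapsto v-A^{-1}\Psi(v)$. ∎

## B. The Proof of Proposition 1

**(a)** Write $\tilde x=x-\mu-z\xi$ and $L=L_\pi$. Differentiation under the integral gives

$$\Sigma\nabla_\mu L=\widehat{\mathsf E}[\tilde x/z],\qquad \Sigma\nabla_\xi L=\widehat{\mathsf E}\tilde x,\qquad 2\Sigma(\nabla_\Sigma L)\Sigma=\widehat{\mathsf E}[\tilde x\tilde x^\top/z]-\Sigma.$$

The increments of the CM-step are therefore

$$\Delta\mu=\Sigma\nabla_\mu L/\iota,\qquad \Delta\xi=(\Sigma\nabla_\xi L-\Delta\mu)/\zeta,\qquad \Delta\Sigma=2\Sigma(\nabla_\Sigma L)\Sigma+O(\|\nabla L\|^2).$$

The linear part is block triangular and invertible, with coefficients continuous in $(\theta,\pi)$. Since $\nabla L$ vanishes at $(\theta^\star,p_{\theta^\star})$, we get $\|\Delta\theta\|\asymp\|\nabla L\|$ nearby.

By Jensen's inequality, $L(\theta^+)-L(\theta)$ is at least the gain in the surrogate, which equals

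$$\frac\iota2\|\Delta\mu\|^2_{\Sigma^{-1}}+\frac\zeta2\|\Delta\xi\|^2_{\Sigma^{-1}}+\frac12\big(\operatorname{tr}(\Sigma^{-1}\Sigma^+)-d-\log\det(\Sigma^{-1}\Sigma^+)\big).$$

For small $\Delta\theta$, this is at least $c\|\Delta\theta\|^2$.

**(b)** At $(\theta^\star,p_{\theta^\star})$, the Hessian of $L$ is $-J(\theta^\star)$. So $cI\preceq-\nabla^2L\preceq CI$ and (5) hold on a fixed ball about $\theta^\star$, for all $\pi$ near $p_{\theta^\star}$. The implicit function theorem provides $\hat\theta$ and the first bound. On this ball,

$$D(\theta):=L(\hat\theta)-L(\theta)\asymp\|\theta-\hat\theta\|^2\asymp\|\nabla L(\theta)\|^2.$$

If $D(\theta)$ is small, (5) keeps $\theta^+$ in the ball and gives $D(\theta^+)\le(1-c)D(\theta)$. Induction from a smaller ball $\mathcal U$ finishes the proof. ∎

## C. The Proof of Theorem 2

By Lemma 8, we may take $d=1$. The condition $\mu\in W$ reads

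$$u_1+u_2\le0\le u_{m-1}+u_m. \tag{10}$$

### C.1. Identifiability

Suppose that $\theta$ and $\theta'$ satisfy (10) and $p_\theta=p_{\theta'}$. If $b=b'$, then $u_j=u_j'$ for all $j$, so $\theta=\theta'$.

Otherwise assume $b<b'$. Let $U_j$ be the quantile curve with $U_j(b)=u_j$, so that $U_j(b')=u_j'$. These curves are ordered in $j$ and strictly increasing by (9). Using the left inequality of (10) at $b'$ and the right one at $b$, we obtain

$$U_1+U_2<0<U_{m-1}+U_m\quad\text{on }(b,b').$$

Hence $|U_1|>|U_2|$ and $|U_m|>|U_{m-1}|$ there. By (9) and Lemma 7, $U_2-U_1$ strictly decreases and $U_m-U_{m-1}$ strictly increases. The first fact gives $\sigma'>\sigma$ and the second gives $\sigma'<\sigma$, a contradiction.

### C.2. Nonsingularity

A tangent vector has the form $(\dot u_j,\dot b)$ with $\dot u_j=\alpha+\beta u_j$. It is annihilated by the differential exactly when

$$\alpha+\beta u_j=\dot b\,\bar z(u_j,b),\qquad j=1,\dots,m.$$

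If $\dot b=0$, then $\alpha=\beta=0$. Otherwise normalize $\dot b=1$. By Lemma 7, the left inequality of (10) gives $\beta\le0$, and the right one gives $\beta\ge0$. Since $m\ge3$, at least one inequality in (10) is strict, and so is the corresponding bound on $\beta$. This is a contradiction. ∎

## D. The Proof of Theorem 3

By reflection, assume $\mu^\star<(\tau_1+\tau_2)/2$. In this section, $u_j$ and $b$ are the values at $\theta^\star$, so

$$|u_1|<u_2<\dots<u_m. \tag{11}$$

We construct $G$ and a smooth curve $\theta(t)$, with $\theta(0)=\theta^\star$ and $\xi(t)/\sigma(t)=b+t$. The probabilities $p_{\theta^\star}$ will be rational, and

$$F_{\theta(t)}(\tau_j)-F_{\theta^\star}(\tau_j)=\kappa t^r\mathbf 1\{j=m\}+O(|t|^{r+1}),\qquad\kappa\ne0. \tag{12}$$

The *jet* of a function of $t$ means its Taylor coefficients at $0$ of orders $0,\dots,r$.

### D.1. One Cluster of Nodes for Each Threshold

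Fix $\rho>0$ so small that the numbers $a_j=1+\rho(u_j-u_1)$ are less than $1+\varepsilon$. For $\eta>0$ and $j\ge2$, define

$$V_j(t)=a_jt+\tfrac12\eta^2(u_j-u_1)t^2,\qquad E_j(t,\lambda)=\exp\big(u_jt-u_jV_j(t)/\lambda\big).$$

We use Gauss–Hermite quadrature, a familiar device in lower bounds for mixtures (e.g., Wu & Yang, 2020). Let $h_0,\dots,h_r$ be its nodes for the standard normal law. Put

$$\beta_j=\big(u_j(u_j-u_1)/a_j\big)^{1/2},\qquad \lambda_{jl}=\frac{a_j}{1-\eta\beta_jh_l/u_j}.$$

In the variable $\tilde t=\eta\beta_jt$,

$$E_j(t,\lambda_{jl})=\exp\big(h_l\tilde t-(a_j/\lambda_{jl})\tilde t^{\,2}/2\big).$$

As $\eta\to0$, the $k$-th derivative in $\tilde t$ at $0$ tends to the Hermite polynomial $\mathrm{He}_k(h_l)$. The matrix $(\mathrm{He}_k(h_l))_{0\le k,l\le r}$ is invertible because the nodes are distinct. It maps the positive quadrature weights to $(1,0,\dots,0)^\top$. We can therefore fix $\eta$ so small that:

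1. for each $j\ge2$, the jets of $E_j(\cdot,\lambda_{jl})$, $0\le l\le r$, form a basis;
2. there are $\omega^\circ_{jl}>0$ such that $\sum_l\omega^\circ_{jl}E_j(\cdot,\lambda_{jl})$ has the jet of the constant $1$;
3. the clusters $\Lambda_1=\{1\}$ and $\Lambda_j=\{\lambda_{j0},\dots,\lambda_{jr}\}$ satisfy $\max\Lambda_j<\min\Lambda_{j+1}$ and $\max\Lambda_m<1+\varepsilon$.

### D.2. Decoupling the Thresholds

Define $\ell_j(\lambda)=u_j^2/(2\lambda)-\gamma_j$, with $\gamma_1=u_1^2/2$. Choose $\gamma_2,\dots,\gamma_m$ successively so that $\ell_j$ and $\ell_{j+1}$ cross strictly between $\Lambda_j$ and $\Lambda_{j+1}$. By (11), $\ell_{j+1}-\ell_j$ is strictly decreasing. Summing consecutive differences gives

$$\ell_j(\lambda)<\ell_i(\lambda)\qquad(\lambda\in\Lambda_j,\ i\ne j). \tag{13}$$

In particular, $\ell_j<\ell_1\le0$ on $\Lambda_j$ for $j\ge2$.

Let $(\chi,\omega)$ range over a closed ball $\mathcal B$ about $(0,\omega^\circ)$ on which all $\omega_{jl}$ are positive. For small $\delta>0$, let $G$ place mass

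$$q_{jl}=\omega_{jl}\lambda_{jl}^{-1/2}\exp\big(\ell_j(\lambda_{jl})/\delta\big)\quad\text{at}\quad z_{jl}=\delta\lambda_{jl},\qquad j\ge2.$$

Place the remaining mass $q_0=1-o(1)$ at $z_0=\delta+\delta^3\chi$. We assign $z_{jl}$ to threshold $j$ and $z_0$ to threshold $1$. Since $1/z_0=1/\delta+O(\delta)$, (13) shows that an atom $z$ of mass $q$ not assigned to threshold $i$ satisfies

$$q\exp\big(-u_i^2/(2z)\big)\le C\exp\big(-(\gamma_i+c)/\delta\big). \tag{14}$$

In D.3 and D.4, estimates are taken as $\delta\to0$, uniformly on $\mathcal B$. For functions of $t$, they refer to jets.

### D.3. The Curve

Define $U_1(t)$ by $F(U_1(t),b+t)=F(u_1,b)$. In (8), divide numerator and denominator by the contribution of $z_0$ to the denominator. By (14), every other atom then contributes $O(\exp(-c/\delta))$ at $(u_1,b)$, and each differentiation costs at most a factor $C/\delta$. Thus $\bar z-z_0$ and its partial derivatives up to order $r$ are exponentially small at that point. Repeated differentiation of (9) yields

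$$U_1(t)=u_1+\delta t+O(\delta^3).$$

For $j\ge2$, set

$$U_j(t)=U_1(t)+(u_j-u_1)\big(1+\delta\rho t+\tfrac12\delta\eta^2t^2\big)=u_j+\delta V_j(t)+O(\delta^3).$$

For small $t$, the numbers $U_1(t),\dots,U_m(t)$ are an increasing affine image of the thresholds. Together with $b+t$, they define $\theta(t)$. By construction, $F_{\theta(t)}(\tau_1)$ is constant.

Fix $j\ge2$ and an atom $z=\delta\lambda$, and let $w(t)=(U_j(t)-(b+t)z)/\sqrt z$. Then

$$-\frac{w(t)^2}{2}=-\frac{u_j^2}{2z}+u_jb+u_jt-\frac{u_jV_j(t)}{\lambda}+O(\delta).$$

The Mills ratio $M(w)=\Phi(-w)/\phi(w)=\int_0^\infty\exp(-wv-v^2/2)\,dv$ satisfies $|M^{(k)}(w)|\le k!/w^{k+1}$ for $w>0$, and $wM(w)\to1$ as $w\to\infty$. Here $w(0)\sim u_j/\sqrt z$, and the derivatives of $w$ at $0$ are $O(\sqrt\delta)$. Hence $M(w(t))=(\sqrt z/u_j)(1+o(1))$ as a jet, and

$$\Phi(-w(t))=\frac{\sqrt{\delta\lambda}}{\sqrt{2\pi}\,u_j}\exp\Big(u_jb-\frac{u_j^2}{2z}\Big)\big(E_j(t,\lambda)+o(1)\big).$$

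Put $T_j(t)=1-F_{\theta(t)}(\tau_j)$ and $N_j=\sqrt{\delta/(2\pi)}\,u_j^{-1}\exp(u_jb-\gamma_j/\delta)$. Summing over atoms and using (14), we obtain

$$T_j(t)/N_j=\sum_{l=0}^r\omega_{jl}E_j(t,\lambda_{jl})+o(1). \tag{15}$$

### D.4. Exact Cancellation and a Finite Data Set

The variable $\chi$ serves to make $F(u_1,b)$ rational. If $u_1=b=0$, this probability is $1/2$, and we put $X=\chi$. Otherwise let $w_1(z)=u_1z^{-1/2}-bz^{1/2}$, and put

$$X=\frac{F(u_1,b)-\Phi(w_1(\delta))}{N_1},\qquad N_1=\delta^3w_1'(\delta)\phi(w_1(\delta)).$$

For small $\delta$ we have $|w_1'(\delta)|\ge1$, so $|N_1|\ge c\delta^3\exp(-\gamma_1/\delta)$. The mean value theorem gives

$$\Phi(w_1(z_0))-\Phi(w_1(\delta))=N_1(\chi+o(1)),$$

$$|\Phi(w_1(z_{jl}))-\Phi(w_1(z_0))|\le C\delta^{-1/2}\exp\big(-u_1^2/(2z_{jl})\big).$$

After multiplication by $q_{jl}$, the last bound is $o(|N_1|)$ by (14). Thus $X=\chi+o(1)$ in all cases.

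Let $\Psi_\delta$ send $(\chi,\omega)$ to $X$ and the jets of $T_j/N_j$, $2\le j\le m$. By (15) and property 1, $\Psi_\delta$ converges uniformly on $\mathcal B$ to an invertible linear map $A$. By property 2, $A(0,\omega^\circ)$ consists of $0$ and $m-1$ copies of the jet of $1$.

To obtain a density, replace each atom $z$ by the uniform law of the same mass on $[z,z+h]$. Define the curve and $\Psi_\delta$ by the same formulas. For fixed $\delta$, the map $\Psi_\delta$ depends continuously on finitely many derivatives of $F$ at the points $(u_j,b)$, and these converge uniformly on $\mathcal B$ as $h\to0$. A sufficiently small $h=h(\delta)$ therefore preserves $\Psi_\delta\to A$. By property 3, the support lies in an interval $[s,(1+\varepsilon)s]$ for small $\delta$ and $h$.

Fix such a small $\delta$. Lemma 9, applied to $\Psi_\delta$ minus a target value, shows that $\Psi_\delta(\mathcal B)$ contains a neighborhood of $A(0,\omega^\circ)$. Choose a target in it for which:

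- $F(u_1,b)$ and all $T_j(0)$ are rational;
- the coefficient of $t^r$ in $T_m$ is nonzero;
- all other coefficients of orders $1,\dots,r$ vanish.

This gives (12). Since $p_{\theta^\star}$ is rational, it is the frequency vector of a finite data set.

### D.5. Convergence Rate of ECM

Let $\pi=p_{\theta^\star}$ and

$$K(\theta)=L_\pi(\theta^\star)-L_\pi(\theta)=\mathrm{KL}(p_{\theta^\star}\|p_\theta)\ge0.$$

All cells have positive probability, so $K\asymp\|p_\theta-p_{\theta^\star}\|^2$ near $\theta^\star$. Since $\partial_uF>0$, we may use the local coordinates

$$t=\xi/\sigma-b,\qquad v=\big(F_\theta(\tau_j)-F_{\theta^\star}(\tau_j)\big)_{j=1,2}.$$

Because $m\ge3$, the curve $\theta(t)$ has $v=O(|t|^{r+1})$. For a general nearby $\theta$, (12) therefore gives

$$F_\theta(\tau_j)-F_{\theta^\star}(\tau_j)=\kappa t^r\mathbf 1\{j=m\}+O(\|v\|+|t|^{r+1}).$$

It follows that $K\asymp\|v\|^2+t^{2r}$, so $\theta^\star$ is an isolated global maximizer.

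The Hessian of $K$ in $v$ is positive definite at the origin. By the Morse lemma with parameters, a smooth $t$-dependent change of $v$ gives $K=\|v\|^2+g(t)$. Here $g(t)$ is the local minimum over $v$, so $g(t)\asymp t^{2r}$. After a smooth change of $t$,

$$K=\|v\|^2+t^{2r}.$$

The inequalities (5) survive smooth coordinate changes. With $T=|t|^{2r-1}$ and constants $C_0>0$, $c_0\in(0,1)$, they give

$$|t^+-t|\le C_0(\|v\|+T),\qquad K^+\le K-c_0(\|v\|^2+T^2). \tag{16}$$

Let $\mathcal U$ be a small sublevel set $\{K<K_0\}$ in this chart. Steps from $\mathcal U$ are short and do not increase $K$, so $\mathcal U$ is invariant.

*Upper bound.* On $\mathcal U$, (16) gives $K^+\le K-cK^{2-1/r}$. Hence $K^{-(1-1/r)}$ increases by at least a fixed constant at each step, unless $K$ reaches zero. Thus $K(\theta^{(k)})\le Ck^{-r/(r-1)}$, and

$$\|\theta^{(k)}-\theta^\star\|\le CK(\theta^{(k)})^{1/(2r)}\le Ck^{-1/(2r-2)}.$$

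This is the usual Łojasiewicz argument (Attouch & Bolte, 2009).

*Lower bound.* By (16), convexity of $t^{2r}$, and Young's inequality,

$$\|v^+\|^2\le(1-c_0)\|v\|^2+2rC_0T(\|v\|+T)\le(1-c_0/2)\|v\|^2+C_1T^2.$$

Choose $R$ with $C_1\le c_0R^2/4$, and consider the open set

$$\mathcal C=\{(t,v)\in\mathcal U:\ t>0,\ \|v\|<Rt^{2r-1}\}.$$

On $\mathcal C$,

$$\|v^+\|^2\le(1-c_0/4)R^2t^{4r-2},\qquad |t^+/t-1|\le C_0(R+1)t^{2r-2}.$$

For small $K_0$, the second bound gives $t^+>0$ and $(t^+/t)^{4r-2}>1-c_0/4$. Thus $\mathcal C$ is invariant. The same bound gives $(t^+)^{-(2r-2)}\le t^{-(2r-2)}+C$. Therefore

$$t^{(k)}\ge\big((t^{(0)})^{-(2r-2)}+Ck\big)^{-1/(2r-2)},$$

which proves (a).

### D.6. Estimation Rate

We use Le Cam's two-point method. Along the curve in (12),

$$\|\theta(t)-\theta^\star\|\ge c|t|,\qquad \mathrm{KL}(p_{\theta^\star}\|p_{\theta(t)})\le Ct^{2r}. \tag{17}$$

Take $t$ to be a small constant multiple of $n^{-1/(2r)}$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. Integrating the triangle inequality against their minimum shows that the two risks of any estimator sum to at least $\|\theta(t)-\theta^\star\|/2$. This proves (6). ∎

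## E. The Proof of Theorem 5

The construction rests on the dilation invariance of $dz/z$, as in Frullani's integral.

**Lemma 10.** *Let $h:(0,\infty)\to\mathbb R^N$ be continuous, with $\int\|h\|\,dz/z<\infty$ and $\int h\,dz/z=0$. Then $\int h\,dG=0$ for some probability law $G$ whose density is supported on, and bounded away from zero on, a compact subinterval of $(0,\infty)$.*

*Proof.* We may discard linearly dependent components of $h$. Then $\Gamma=\int_Ihh^\top dz/z$ is invertible for some compact interval $I$. Let $v_R=\int_{1/R}^Rh\,dz/z$, which tends to $0$. For large $R$, the function

$$g(z)=z^{-1}\big(\mathbf 1_{[1/R,R]}(z)-\mathbf 1_I(z)\,h(z)^\top\Gamma^{-1}v_R\big)$$

is at least $1/(2z)$ on $[1/R,R]$ and satisfies $\int hg\,dz=0$. Normalize it. ∎

Let $f_y(z)=p(y\mid z;\theta^\star)-\mathbf 1\{y=\mathcal Q(\mu^\star)\}$. By the sign hypothesis, each argument (7) has the sign of $u_{ij}$, and $|w_{ij}(z)|\ge c(z^{1/2}+z^{-1/2})$. A union bound gives $|f_y|\le\sum_{i,j}\Phi(-|w_{ij}|)$. Moreover, each partial derivative of positive order of a nondegenerate normal distribution function is $O(\exp(-c\min_iw_i^2))$. Hence, for every fixed $k\ge0$,

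$$|(z\partial_z)^kf_y(z)|\le C\exp\big(-c(z+z^{-1})\big).$$

The functions $f_y(4z)-f_y(z)$ and $(z\partial_z)^kf_y(z)$, $1\le k<r$, are thus integrable against $dz/z$. Substituting $\log z$ shows that their integrals vanish. Let $G$ be given by Lemma 10 for this finite family.

Put $\theta(t)=(\mu^\star,\exp(t)\xi^\star,\exp(t)\Sigma^\star)$. By (3),

$$p_{\theta(t)}(y)-p_{\theta^\star}(y)=\int\big(f_y(z\exp t)-f_y(z)\big)\,dG(z).$$

This vanishes at $t=\log4$, which proves (a). Its first $r-1$ derivatives vanish at $t=0$, so (17) holds and D.6 proves (b).

For (c), define $K$ as in D.5. Since $\nabla L_\pi=\sum_y(\pi_y-p_\theta(y))\nabla\log p_\theta(y)$, Pinsker's inequality gives $\|\nabla L_\pi\|\le C\sqrt K$ near $\theta^\star$. Start ECM at $\theta(t)$ with small $t>0$. By (5) and (17), each step has length at most $Ct^r$ while the iterates remain near $\theta^\star$. If $t$ is a sufficiently small constant multiple of $k^{-1/(r-1)}$, the first $k$ steps have total length at most $\|\theta(t)-\theta^\star\|/2$. They therefore remain near $\theta^\star$, and $\|\theta^{(k)}-\theta^\star\|\ge ct$. ∎

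## F. The Proof of Theorem 6

### F.1. Eight Levels Suffice

By Lemma 8, take $d=1$. Fourier inversion gives $\sup|\Phi^{(k)}|\le C^{k+1}\sqrt{k!}$, and regularity gives $\mathsf Ez^{-k/2}\le C^{k+1}\sqrt{k!}$. Hence, for $l\le2$, the derivatives $\partial_u^k\partial_b^lF$ are continuous and bounded by $C^{k+1}k!$.

Consider the two families of functions

$$g(\tau)=F_\theta(\tau)-F_{\theta'}(\tau)\quad(\theta\ne\theta'),\qquad g(\tau)=v^\top\nabla_\theta F_\theta(\tau)\quad(\|v\|=1).$$

They are indexed by manifolds of dimensions six and five. Each $g$ is real analytic on $\mathbb R$, and each $\partial_\tau^kg$ is jointly $C^1$ in $\tau$ and the index. No $g$ vanishes identically, by Theorem 2 applied to thresholds whose window contains the locations involved.

The conclusion fails only if $\tau_1,\dots,\tau_7$ are all zeros of one such $g$. In that case, each $\tau_j$ is a simple zero of $\partial_\tau^{k_j}g$ for some $k_j\ge0$. For fixed $(k_1,\dots,k_7)$, the implicit function theorem expresses these zeros locally as $C^1$ functions of the index. The failing thresholds thus lie in countably many $C^1$ images of sets of dimension at most six. These are null in $\mathbb R^7$.

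### F.2. A Stable Collision for Six Given Thresholds

Removing thresholds preserves equality of cell probabilities, so it suffices to treat $m=6$.

**Lemma 11.** *Take finitely many distinct pairs $(u,b)$ with $u>0>b$, and put $w=uz^{-1/2}-bz^{1/2}$ for each. The functions $\Phi(w)$, $z^{-1/2}\phi(w)$ and $z^{1/2}\phi(w)$, over all pairs, are linearly independent on every open interval in $(0,\infty)$.*

*Proof.* A linear relation extends to $(0,\infty)$ by analyticity. Differentiating it and dividing by $z^{1/2}$ gives a relation among the functions $\phi(w)$ with rational coefficients.

Any such relation is trivial. Otherwise take a shortest one, divide by one of its terms, and differentiate. Minimality forces the ratio of two terms to be constant. Then $\exp(\alpha/z+\beta z)$ is rational for some $(\alpha,\beta)\ne0$, which is impossible.

Thus, for each pair, the coefficients $c_0,c_1,c_2$ of its three functions satisfy

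$$c_0w'+(c_1z^{-1/2}+c_2z^{1/2})'+\tfrac12(c_1z^{-1/2}+c_2z^{1/2})(u^2z^{-2}-b^2)=0.$$

The coefficients of $z^{-5/2}$ and $z^{1/2}$ give $c_1=c_2=0$, and then $c_0=0$. ∎

For a finite measure $\Gamma$, thresholds $\tau$, and a pair $\vartheta=(\theta,\tilde\theta)$, define $H(\Gamma,\tau,\vartheta)\in\mathbb R^6$ by

$$H_j=\int\big(\Phi(w_j(z))-\Phi(\tilde w_j(z))\big)\,d\Gamma(z),$$

where $w_j,\tilde w_j$ are the arguments (7) for $\theta,\tilde\theta$. We measure $H$ in the maximum norm.

Fix $\tau$. Take $\theta$ with $\mu<\tau_1$ and $\xi<0$, and let $\tilde\theta=(\mu,4\xi,4\Sigma)$. Appendix E supplies a law $G_\tau$ with $H=0$ whose density is bounded below on its supporting interval.

Use the coordinates $(-\mu/\sigma,1/\sigma,b)$ for each parameter. Row $j$ of the Jacobian of $H$ in $\vartheta$ is

$$(A_j,\ \tau_jA_j,\ -B_j,\ -\tilde A_j,\ -\tau_j\tilde A_j,\ \tilde B_j),$$

where $A_j=\int z^{-1/2}\phi(w_j)\,dG_\tau$ and $B_j=\int z^{1/2}\phi(w_j)\,dG_\tau$, and likewise with tildes. The determinant is a nonzero polynomial in these 24 integrals. Indeed, it equals $\pm(\tau_2-\tau_1)(\tau_5-\tau_4)$ when $A_1=A_2=B_3=\tilde A_4=\tilde A_5=\tilde B_6=1$ and the others vanish.

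The twelve pairs $(u_j,b)$ and $(u_j/2,2b)$ are distinct. By Lemma 11, these 24 integrands and the six integrands of $H$ have an invertible Gram matrix on the supporting interval. Adding a small linear combination of them to the density can therefore change the 24 integrals in any direction while keeping $H=0$. After doing so and normalizing, we may assume that the Jacobian is nonsingular.

By differentiability, Lemma 9 and continuity in the thresholds, there are a closed ball $\mathcal B$ about $\vartheta$, an open neighborhood $\mathcal V$ of $\tau$, and numbers $\eta,a>0$ such that, for every $\tau'\in\mathcal V$:

1. every continuous map within $2\eta$ of $H(G_\tau,\tau',\cdot)$ on $\mathcal B$ has a zero in $\mathcal B$;
2. on $\mathcal B$, we have $\theta\ne\tilde\theta$, $b<0$, $\tilde b<0$, and $u_j,\tilde u_j\ge a$ for all $j$.

By property 2, the integrands of $H$ are bounded in absolute value by $\exp(-a^2/(2z))$.

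### F.3. One Mixing Law for All Thresholds

Countably many neighborhoods $\mathcal V_1,\mathcal V_2,\dots$ cover the set of increasing six-tuples. Let $G_k,\mathcal B_k,\eta_k,a_k$ be the corresponding objects. Choose $\alpha_k>0$ decreasing so rapidly that

$$\sum_{k\ge1}\alpha_k(1+\mathsf E_{G_k}z)\le\varepsilon,\qquad \sum_{l>k}\alpha_l\le\alpha_k\eta_k\quad(k\ge1).$$

Let $D_s\Gamma$ be the image of $\Gamma$ under $z\mapsto sz$. Starting from $\Gamma_0=G_0$, define

$$\Gamma_k=\Gamma_{k-1}+(\alpha_k/s_k)D_{s_k}G_k.$$

Here $1\le s_1\le s_2\le\cdots$ are chosen successively so that $D_{s_k}G_k$ is supported in $[1,\infty)$ and

$$\int s_k\exp\big(-a_k^2s_k/(2z)\big)\,d\Gamma_{k-1}(z)\le\alpha_k\eta_k. \tag{18}$$

This is possible by dominated convergence: the integrand tends to zero as $s_k\to\infty$ and is at most $2z/a_k^2$.

Let $\Gamma=\lim_k\Gamma_k$, and let $G$ be its normalization. The added measure is supported in $[1,\infty)$, has a density, and has mass and first moment at most $\varepsilon$. Thus $G$ is regular, lies within total variation distance $\varepsilon$ of $G_0$, and has a density if $G_0$ does.

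Now take any six thresholds $\tau$, and choose $k$ with $\tau\in\mathcal V_k$. We compare $(s_k/\alpha_k)D_{1/s_k}\Gamma$ with $G_k$. By (18), the part coming from $\Gamma_{k-1}$ changes $H$ by at most $\eta_k$ on $\mathcal B_k$. The later parts have total mass

$$\frac{s_k}{\alpha_k}\sum_{l>k}\frac{\alpha_l}{s_l}\le\eta_k.$$

By property 1, $H(D_{1/s_k}\Gamma,\tau,\cdot)$ vanishes at some pair $\theta\ne\tilde\theta$. By (3), the distinct parameters $(\mu,\xi/s_k,\Sigma/s_k)$ and $(\tilde\mu,\tilde\xi/s_k,\tilde\Sigma/s_k)$ then have the same cell probabilities under $G$. ∎
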